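# A SHORT PROOF THAT THE SUBDIFFERENTIAL OF A CLOSED SUBLINEAR FUNCTION HAS ONLY ONE CONVEX REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a proper, lower semicontinuous, sublinear function on a real Banach space. A theorem of Burachik and Fitzpatrick states that $\psi(x)+\psi^*(v)$ is the only closed convex function on $X\times X^*$ that majorizes the duality product and agrees with it on the graph of $\partial\psi$. We give a short proof, in which the upper and the lower bound both follow from one observation about affine functions. We also give a single short derivation of their formulas for the Fitzpatrick function of the normalized duality mappings of $c_0$ and $\ell_1$.

*2020 Mathematics Subject Classification.* 46N10, 47H05.

*Key words and phrases.* Sublinear functions, subdifferentials, maximal monotone operators, Fitzpatrick family, duality mappings.

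## 1. Introduction and Motivation

Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximal monotone, with graph $G(T)$. Following Fitzpatrick [7], denote by $\mathcal F(T)$ the set of convex, norm lower semicontinuous functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ such that

$$h(x,v)\ge\langle x,v\rangle\quad\text{on }X\times X^*,\qquad h(x,v)=\langle x,v\rangle\quad\text{on }G(T).\tag{1}$$

If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is maximal monotone [10], and the Fenchel–Young inequality shows that $f(x)+f^*(v)$ belongs to $\mathcal F(\partial f)$. When $f$ is also sublinear, the family has no other member. This was noted by Penot [8, Example 3] for reflexive spaces, and is due to Burachik and Fitzpatrick [4, Theorem 3.1] for arbitrary Banach spaces. The result was treated again by Bartz, Bauschke, Borwein, Reich and Wang [2, Theorem 5.3], and the smallest member of the family is also computed in [9, Proposition 2.5]. Armeniakos and Daniilidis [1, Theorem 4.12] extend the result to certain sums of a support function and an indicator function, using a formula for the Fitzpatrick function and a conjugation criterion. (We quote [2] as reported in [1], and have not compared its proof with ours.)

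The proof in [4] has two different halves. The first computes the smallest member of the family. The second identifies the biggest member through the closed convex hull of an epigraph, with a case distinction and an approximating sequence. Both halves select a subgradient at a point of the domain, and need a supplementary argument when there is none (Remark 3.2).

Our aim is to remove the second half. We keep two devices from the first half of [4], namely evaluation at the origin and dilation along the graph. We apply them to an arbitrary continuous affine function on $X\times X^*$, whose slope in the second variable lies in $X^{**}$. This one computation then bounds every member of the family from both sides. The idea behind it, that the two extreme members are linked by conjugation, is known [5, 8]. The resulting proof needs no description of the biggest member, no approximation of points of the domain, and no subgradient at a prescribed point other than the origin.

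Section 2 lists the standard facts we use, and Section 3 proves the theorem. Section 4, which is independent of Section 3, treats the duality mappings of $c_0$ and $\ell_1$, the other subject of [4].

## 2. Preliminaries

We regard $X$ as a subspace of $X^{**}$. The indicator function $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Maximality of a monotone operator $T$ means that $(x,v)\in G(T)$ whenever $\langle y-x,w-v\rangle\ge0$ for all $(y,w)\in G(T)$.

By the Hahn–Banach theorem, a proper lower semicontinuous convex function on a normed space is the supremum of its continuous affine minorants. The continuous affine functions on $X\times X^*$ are

$$(y,w)\mapsto\langle y,p\rangle+q(w)-c,\qquad p\in X^*,\ q\in X^{**},\ c\in\mathbb R.\tag{2}$$

Every $h\in\mathcal F(T)$ satisfies Fitzpatrick's inequality [7]:

$$\langle y,v\rangle+\langle x,w\rangle-\langle y,w\rangle\le h(x,v)\qquad\text{for }(y,w)\in G(T),\ (x,v)\in X\times X^*.\tag{3}$$

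Indeed, for $0<t<1$, convexity and (1) give

$$\langle y+t(x-y),\,w+t(v-w)\rangle\le(1-t)\langle y,w\rangle+t\,h(x,v).$$

Subtract $\langle y,w\rangle$, divide by $t$, and let $t\downarrow0$. The supremum of the left side of (3) over $(y,w)\in G(T)$ is the *Fitzpatrick function* $\Phi_T(x,v)$, the smallest member of $\mathcal F(T)$.

Let $\psi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and *sublinear*, that is, convex and positively homogeneous. Put

$$U:=\partial\psi(0)=\{u\in X^*\mid\langle\cdot,u\rangle\le\psi\}.$$

Then $U\ne\emptyset$, and [11, Theorem 2.4.14]

$$\psi=\sup_{u\in U}\langle\cdot,u\rangle,\qquad\psi^*=\delta_U,\qquad\partial\psi(y)=\{w\in U\mid\langle y,w\rangle=\psi(y)\}.\tag{4}$$

In particular, $\partial\psi(\lambda y)=\partial\psi(y)$ for $\lambda>0$.

## 3. The family $\mathcal F(\partial\psi)$ has one element

**Theorem 3.1** (Burachik–Fitzpatrick). *Let $X$ be a real Banach space, and let $\psi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and sublinear. Then the only element of $\mathcal F(\partial\psi)$ is*

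$$k(x,v):=\psi(x)+\psi^*(v)=\psi(x)+\delta_U(v).$$

*In particular, $\Phi_{\partial\psi}=k$ is separable.*

*Proof.* We know that $k\in\mathcal F(\partial\psi)$. Write $G:=G(\partial\psi)$.

**Claim.** *Suppose that $p\in X^*$, $q\in X^{**}$ and $c\in\mathbb R$ satisfy*

$$\langle y,p\rangle+q(w)-c\le\langle y,w\rangle\qquad\text{for all }(y,w)\in G.\tag{5}$$

*Then $p\in U$, and $q(u)\le c$ for all $u\in U$.*

For the second assertion, take $(y,w)=(0,u)$. For the first, replace $y$ by $\lambda y$ in (5), divide by $\lambda$, and let $\lambda\to\infty$. This gives $\langle y,w-p\rangle\ge0$ for all $(y,w)\in G$, so $(0,p)\in G$ by maximality. The Claim is proved.

Now let $h\in\mathcal F(\partial\psi)$.

*Step 1: $h\le k$.* Any affine minorant (2) of $h$ satisfies (5), because $h(y,w)=\langle y,w\rangle$ on $G$. By the Claim, its value at $(x,v)\in X\times U$ is at most $\langle x,p\rangle\le\psi(x)$. Taking the supremum over these minorants gives $h\le k$.

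*Step 2: $h\ge k$.* Suppose that $c:=h(x,v)$ is finite. Then (3) is (5) with $p=v$ and $q=x$. By the Claim, $v\in U$ and $c\ge\sup_{u\in U}\langle x,u\rangle=\psi(x)$. Thus $h(x,v)\ge k(x,v)$. $\square$

**Remark 3.1.** Maximality of $\partial\psi$ is part of the setting in which $\mathcal F(\partial\psi)$ is defined, but the proof does not depend on Rockafellar's general theorem. It uses only the following special case:

*If $p\in X^*$ and $\langle y,p\rangle\le\psi(y)$ whenever $\partial\psi(y)\neq\emptyset$, then $p\in U$.*

Here is a direct verification, by the standard variational argument that goes back to [3]. Fix $z$ with $\psi(z)<\infty$, choose $u\in U$ and $K>\|p-u\|$, and put $f:=\psi-\langle\cdot,u\rangle\ge0$. Since $f$ is lower semicontinuous and bounded below on a complete space, Ekeland's principle [6] gives a point $y$ that minimizes $f+K\|\cdot-y\|$ and satisfies $f(y)+K\|y-z\|\le f(z)$. The subdifferential of a sum of two proper convex functions, one of them finite and continuous, is the sum of their subdifferentials [11, Theorem 2.8.7]. Hence $\partial\psi(y)\ne\emptyset$, and

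$$\psi(z)-\langle z,p\rangle=f(z)-\langle z,p-u\rangle\ge f(y)-\langle y,p-u\rangle=\psi(y)-\langle y,p\rangle\ge0.$$

As $z$ was arbitrary, $p\in U$. This is the only use of completeness. Every proof of the theorem must yield this special case, since its hypothesis says that $\Phi_{\partial\psi}(0,p)=0$ and its conclusion that $k(0,p)=0$.

**Remark 3.2.** The two steps in [4] use $\partial\psi(x)\neq\emptyset$ for points $x$ at which $\psi$ is finite. This can fail even in $\mathbb R^2$. Take $\psi(s,t)=-\sqrt{st}$ for $s,t\ge0$, and $+\infty$ elsewhere. Then $\psi(1,0)=0$ and $\psi(1,t)=-\sqrt t$, so $\partial\psi(1,0)=\emptyset$. In the proof above, such points need no separate treatment.

**Remark 3.3.** Restricting $q$ to $X$ in Step 1 would reach only those $h$ that are lower semicontinuous for the product of the norm and weak\* topologies. Allowing $q\in X^{**}$ covers the whole family. It costs nothing, because the Claim only evaluates $q$ at points of $U$.

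## 4. The smallest element of $\mathcal F(J)$ for $c_0$ and $\ell_1$

The normalized duality mapping of $X$ is $J(y):=\{w\in X^*\mid\langle y,w\rangle=\|y\|^2=\|w\|^2\}$. Its graph is also invariant under a dilation, this time of both variables. This gives a common proof of [4, Theorem 4.1 and Corollary 4.1].

**Theorem 4.1** (Burachik–Fitzpatrick). *Let $X$ be the real space $c_0$ or $\ell_1$, and let $(x,v)\in X\times X^*$. Put $(z,u):=(x,v)$ if $X=c_0$, and $(z,u):=(v,x)$ if $X=\ell_1$. Then*

$$\Phi_J(x,v)=\tfrac14\sup_j m_j^2,\qquad\text{where } m_j:=|z_j+u_j|+\sum_{i\ne j}|u_i|.$$

*Proof.* Let $S:=\{(y,w)\in X\times X^*\mid\|y\|=\|w\|=\langle y,w\rangle=1\}$ and

$$\nu:=\sup_{(y,w)\in S}\big(\langle y,v\rangle+\langle x,w\rangle\big).$$

Since $S=-S$, we have $\nu\ge0$. Since $G(J)=\bigcup_{t\ge0}tS$, we get $\Phi_J(x,v)=\sup_{t\ge0}(t\nu-t^2)=\nu^2/4$. It remains to show that $\nu=\sup_jm_j$.

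For $(y,w)\in S$, put $(b,a):=(y,w)$ if $X=c_0$, and $(b,a):=(w,y)$ if $X=\ell_1$. In both cases $\|a\|_1=\|b\|_\infty=\sum_i a_ib_i=1$, and the quantity maximized in $\nu$ is

$$L:=\sum_ia_iz_i+\sum_ib_iu_i.$$

The conditions on $a$ and $b$ force $a_i=|a_i|b_i$ for all $i$. So $\sum_ia_iz_i$ is an average of the numbers $b_iz_i$ with weights $|a_i|$, and is at most $b_jz_j$ for some $j$. Therefore

$$L\le b_j(z_j+u_j)+\sum_{i\ne j}b_iu_i\le m_j.$$

Conversely, fix $j$ and $n\ge j$. Choose $b_j=\pm1$ with $b_j(z_j+u_j)=|z_j+u_j|$. Put $b_i=\operatorname{sgn}u_i$ for the other indices $i\le n$, and $b_i=0$ for $i>n$. Let $a=b_je_j$, where $e_j$ is the $j$th unit vector. This pair defines a point of $S$ for either space, and $L=m_j-\sum_{i>n}|u_i|\to m_j$ as $n\to\infty$. $\square$
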